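# A Dimension-Dependent $\tilde O(d/T^4)$ Rate for the Log-Optimal Investment Problem in the Matrix-Vector Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the log-optimal investment problem with a nonnegative $m\times n$ data matrix, counting only products with this matrix and its transpose. After $T$ products, the multiplicative gradient (MG) algorithm has optimality gap $O(\ln(n)/T)$. We give a deterministic method with gap $\tilde O(m/T^4)$ and a randomized method with gap $\tilde O(n/T^4)$, both uniformly in the data. For $m\le n$ and $\sqrt m\le T\le m/8$, the first rate is optimal among deterministic methods, up to logarithmic factors. Our methods solve auxiliary convex problems between products, so these are not running-time bounds.

## 1 Introduction

This paper concerns the problem

$$(P):\qquad f^*:=\max_{x\in\Delta_n}\Big\{f(x):=\sum_{j=1}^m p_j\ln(a_j^\top x)\Big\}.$$

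Here $\Delta_n$ is the probability simplex, $p\in\Delta_m$ has positive entries, and the $a_j^\top$ are the rows, all nonzero, of a matrix $A\in\mathbb R_+^{m\times n}$. We write $\delta(x):=f^*-f(x)$, and $\mathbf 1$ for the all-ones vector.

In log-optimal investment [1], $a_{ji}$ is the return of stock $i$ in scenario $j$, and $f(x)$ is the growth rate of the portfolio $x$. The same problem arises in positron emission tomography [2], where $A$ is often available only through forward and back projections.

The classical method for $(P)$ is the MG algorithm $x_i^{t+1}=x_i^t\nabla_if(x^t)$. Zhao [3, Theorem 1] proved a bound which, for $x^0=\mathbf 1/n$, gives

$$\delta(x^t)\le \frac{\ln n}{t+1}.\tag{1}$$

Chu and Li [4] recover (1) in a general framework and review other proofs of this rate, including that of Iusem [5]. For uniform $p$, the method of Criado, Martínez-Rubio and Pokutta [6] solves the dual of $(P)$ at rate $\tilde O(1/t)$ in our normalization.

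A better uniform exponent requires a different algorithm. Indeed, for $m=1$ and $a_1=(1,t/(t+1))$, the MG algorithm with uniform start has $x_2^t\ge1/4$, so $\delta(x^t)\ge 1/(4t+4)$.

Each MG iteration multiplies once by $A$ and once by $A^\top$. We ask what can be achieved with the same number of products, in the model used for matrix games and packing problems in [7, 8, 9]. A method knows $m$, $n$ and $p$. A *query* returns $Ax$ or $A^\top y$ for a real vector of the method's choice. All other computation is exact and is not counted.

In this work, we show that $T$ queries suffice for a gap of $\tilde O(d/T^4)$, with $d=m$ deterministically and with $d=n$ with high probability (Theorem 1). The notation $\tilde O$ hides powers of $\ln(mnT)$, and nothing that depends on $p$ or on the entries of $A$. Up to these factors, the rate improves on (1) once $T>d^{1/3}$, and on $T^{-2}$ once $T>\sqrt d$.

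We also prove a lower bound for deterministic methods (Theorem 2). When $m\le n$ and $T\le m/8$, it shows, up to logarithmic factors, that $T^{-2}$ cannot be beaten for $T\le\sqrt m$, and that $m/T^4$ is the optimal rate for $T\ge\sqrt m$. With $m$ queries one can read all of $A$. We do not claim optimality among randomized methods, or when $m$ is much larger than $n$.

The closest work in technique is that of Karmarkar, O'Carroll and Sidford [8], who solve matrix games at rate $\tilde O(T^{-3/2})$ by learning the matrix as they go. We combine a version of their result with the curvature of the logarithm, which squares the rate, and with sparse recovery of the nonnegative matrix $A$, which contributes the factor $d/T$. Our lower bound adapts the constructions of Kornowski and Shamir [7] and of Diakonikolas and Kornowski [9].

## 2 Convergence Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, $|v|_p^2:=\sum_jp_jv_j^2$, and $B_{:i}$ is the $i$-th column of $B$. Ratios, logarithms, minima and maxima of vectors are entrywise. The constants $C,C_0,C_1,C_2$ are absolute.

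Fix $\alpha\in(0,1/e]$ and let $\Lambda:=\ln(mn/\alpha)\ge1$. Until Theorem 1, we assume that

$$\mathbf 1^\top a_j=1,\qquad a_{ji}\ge\alpha/n,\qquad p_j\ge\alpha/m\qquad\text{for all }i,j.\tag{2}$$

The proof of Theorem 1 reduces every instance to this case. Under (2), the vector $(1/a_j^\top x)_j$ lies in $\mathcal B:=[1,n/\alpha]^m$ for every $x\in\Delta_n$. Let $x^*$ be optimal, let $y_j^*:=1/a_j^\top x^*$ and $\varphi(s):=s-1-\ln s\ge 0$, and define

$$\Psi(x,y):=\sum_jp_j\big(y_ja_j^\top x-1-\ln y_j\big),\qquad G(y):=\sum_jp_j\,\varphi(y_j/y_j^*).$$

Our method works in stages, each of which reduces an upper bound on $G$. We begin with some elementary facts.

**Lemma 1.** *For $x\in\Delta_n$ and $y\in\mathcal B$,*

$$\Psi(x,y)=f(x)+\sum_jp_j\varphi(y_ja_j^\top x),\qquad \Psi(x^*,y)=f^*+G(y),\qquad\Psi(x,y^*)\le f^*.\tag{3}$$

*Moreover, $\sum_jp_jy_j^*\le n$, and for all $s>0$ and $t\in\mathbb R$,*

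$$s\le2+2\varphi(s),\qquad \varphi(e^{-t})\ge\max\Big\{t-1,\ \frac{t^2}{2+|t|}\Big\}.\tag{4}$$

*Proof.* The two identities follow from the definitions. Optimality gives $\nabla_if(x^*)\le1$ for all $i$ [3, Lemma 1]. Hence $\Psi(x,y^*)=f^*+\langle\nabla f(x^*),x\rangle-1\le f^*$, and $\sum_jp_jy_j^*=\sum_i\nabla_if(x^*)\le n$.

The first part of (4) says that $\ln s\le s/2$. Next, $\varphi(e^{-t})=e^{-t}+t-1$ is always at least $t-1$, and it is at least $t^2/2$ for $t\le0$. For $t\ge0$, the remaining bound is equivalent to $(2+t)e^{-t}+t-2\ge0$. This function vanishes at $0$ and has derivative $1-(1+t)e^{-t}\ge0$. ∎

Each stage solves a saddle-point problem by the next lemma. For a bilinear game between a simplex and a ball, this rate is due to [8, Theorem 1.2], up to logarithmic factors. We need general constraint sets, a convex term and an initial approximation of the matrix, so we give a proof in Appendix A.

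**Lemma 2.** *Let $X\subset\mathbb R^n_+$ and $Y\subset\mathbb R^m$ be nonempty, compact and convex. Let $H(x,y)=y^\top Bx+\psi(y)$, with $\psi$ convex and continuous on $Y$. Suppose that a matrix $M$, a vector $\gamma>0$, a point $y^0\in Y$ and numbers $\Gamma,\rho>0$ satisfy*

$$\|(B-M)_{:i}\|\le\gamma_i\ \text{ for all }i,\qquad\gamma^\top x\le\Gamma\ \text{ on }X,\qquad\|y-y^0\|\le\rho\ \text{ on }Y,$$

*and that everything except $B$ is known. For each integer $N\ge1$, a deterministic method with at most $5N$ queries to $B$ finds $(\hat x,\hat y)\in X\times Y$ such that*

$$H(x,\hat y)-H(\hat x,y)\le8\rho\Gamma\Big(\frac{4+\ln n}{N}\Big)^{3/2}\qquad\text{for all }(x,y)\in X\times Y.$$

We construct $M$ with two tools from sparse recovery. The first is the Kashin–Garnaev–Gluskin theorem [10, Chapter 10]: for all $m,N\ge1$, there is $S\in\mathbb R^{N\times m}$ such that

$$\|v\|\le C_0\sqrt{\ln(em)/N}\,\|v\|_1\quad\text{whenever }Sv=0.\tag{5}$$

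(For $N\ge m$, take $S$ injective.) We fix one such $S$ for each pair $(m,N)$, independently of the data.

The second is the Count-Min sketch [11]. With $O(\Lambda N)$ queries, it gives a matrix $\tilde A$ that satisfies, with probability at least $1-\alpha$,

$$0\le a_{ji}-\tilde a_{ji}\le\min\{a_{ji},1/N\}\qquad\text{for all }i,j.\tag{6}$$

To see this, assign the columns independently and uniformly to $2N$ buckets, and multiply $A$ by the indicator vector of each bucket. In row $j$, the sum over the bucket containing $i$ exceeds $a_{ji}$ by a nonnegative amount with mean at most $1/(2N)$. This excess is larger than $1/N$ with probability at most $1/2$. Let $\hat a_{ji}$ be the smallest such sum over $\lceil\log_2(mn/\alpha)\rceil$ independent repetitions, and set $\tilde a_{ji}:=(\hat a_{ji}-1/N)_+$. A union bound gives (6).

**Lemma 3.** *Let $\bar y\in\mathcal B$ satisfy $G(\bar y)\le g$, where $\alpha\le g\le\Lambda$, and let $B:=\operatorname{diag}(\sqrt{p_j}\,\bar y_j)A$. One can compute $M$ and $\gamma>0$ such that $\|(B-M)_{:i}\|\le\gamma_i$ for all $i$ and*

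$$\gamma^\top x^*\le\Gamma:=C_1\Lambda\sqrt{\frac{dg}{N\alpha}},$$

*in either of two ways:*

1. *with $d=m$, using $N+1$ deterministic queries;*
2. *with $d=n$, using one query and a matrix $\tilde A$ satisfying (6).*

*Proof.* Let $r_j:=\bar y_j/y_j^*=\bar y_ja_j^\top x^*$, so that $\sum_jp_j\varphi(r_j)\le g$.

For the first part, query $SB$ and $\mathbf 1^\top B$. Choose any $M\ge0$ with $SM=SB$ and $\mathbf 1^\top M=\mathbf 1^\top B$; one exists, namely $B$. Let $\kappa:=C_0\sqrt{\Lambda/N}$. By nonnegativity, $\|(B-M)_{:i}\|_1\le2\cdot\mathbf 1^\top B_{:i}$, so (5) allows us to take $\gamma_i:=2\kappa\mathbf 1^\top B_{:i}$. Using (4) and $\sqrt{p_j}\le p_j\sqrt{m/\alpha}$, we get

$$\gamma^\top x^*=2\kappa\sum_j\sqrt{p_j}\,r_j\le4\kappa\big(\sqrt m+g\sqrt{m/\alpha}\big)\le8\kappa\sqrt{\Lambda mg/\alpha}.$$

For the second part, take $M:=\operatorname{diag}(\sqrt{p_j}\,\bar y_j)\tilde A$ and $\gamma_i^2:=N^{-1}\sum_jp_j\bar y_j^2a_{ji}$. One query gives $\gamma$, and (6) gives the column bounds. By Jensen's inequality,

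$$(\gamma^\top x^*)^2\le\sum_ix_i^*\gamma_i^2=\frac1N\sum_jp_j\bar y_jr_j.$$

If $r_j\le4$, then $\bar y_jr_j\le16y_j^*$. If $r_j>4$, then (4) gives $r_j\le4\varphi(r_j)$, so $\bar y_jr_j\le4(n/\alpha)\varphi(r_j)$. By Lemma 1, the last sum is therefore at most $16n+4ng/\alpha\le20ng/\alpha$. ∎

The next lemma shows that a saddle-point problem restricted to a neighborhood of $\bar y$ yields global progress, even when $y^*$ lies outside that neighborhood.

**Lemma 4.** *Let $\bar y\in\mathcal B$ and $g>0$ satisfy $G(\bar y)\le g$, and let*

$$Y:=\big\{y\in\mathcal B:\ y\le e^2\bar y,\ \ |y/\bar y-\mathbf 1|_p\le3e^2\sqrt g\big\}.$$

*Suppose that $(\hat x,\hat y)\in\Delta_n\times Y$ satisfies $\Psi(x^*,\hat y)-\Psi(\hat x,y)\le g/(2\Lambda)$ for all $y\in Y$. Then*

$$G(\hat y)\le\Big(1-\frac1{2\Lambda}\Big)g\qquad\text{and}\qquad\delta(\hat x)\le12\Lambda g.$$

*Proof.* Let $t_j:=\ln(y_j^*/\bar y_j)\le\Lambda$, so that $\sum_jp_j\varphi(e^{-t_j})\le g$. By (4),

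$$\sum_jp_j(t_j-1)_+\le g.\tag{7}$$

Take any $z\in\mathcal B$ with $|\ln(z/y^*)|_p\le\sqrt g$. We claim that $y:=\min\{z,e^2\bar y\}$ lies in $Y$. We have $y_j/\bar y_j-1=\chi(t_j+\ln(z_j/y_j^*))$, where $\chi(t):=e^{\min\{t,2\}}-1$. The function $\chi$ is $e^2$-Lipschitz, and by (4),

$$|\chi(t)|\le e^2\min\{|t|,2\}\le2e^2\sqrt{\varphi(e^{-t})}.$$

Thus $|y/\bar y-\mathbf 1|_p\le2e^2\sqrt g+e^2\sqrt g$, which proves the claim. Since $y\le z$, the hypothesis and (3) give

$$f^*+G(\hat y)\le\frac g{2\Lambda}+\Psi(\hat x,z)+\sum_jp_j\big(\ln(z_j/\bar y_j)-2\big)_+.\tag{8}$$

First take $z=y^*$. Since $t_j\le\Lambda$, we have $(t_j-2)_+\le(1-1/\Lambda)(t_j-1)_+$. The bound on $G(\hat y)$ now follows from (3), (7) and (8).

Next let $\omega_j:=-\ln(y_j^*a_j^\top\hat x)\in[-\Lambda,\Lambda]$. By (4) and (3),

$$|\omega|_p^2\le3\Lambda\sum_jp_j\varphi(e^{-\omega_j})=3\Lambda\big(\Psi(\hat x,y^*)-f(\hat x)\big)\le3\Lambda\,\delta(\hat x).\tag{9}$$

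Take $z_j:=y_j^*e^{s\omega_j}$, where $s:=\min\{1/\Lambda,\sqrt g/|\omega|_p\}$ and $\sqrt g/0=\infty$. This $z$ is a weighted geometric mean of $y^*$ and $(1/a_j^\top\hat x)_j$, so it lies in $\mathcal B$ and is admissible in (8). Since $\Psi(\hat x,y)$ is convex in $\ln y$,

$$\Psi(\hat x,z)\le(1-s)f^*+sf(\hat x)=f^*-s\,\delta(\hat x).$$

Also $\ln(z_j/\bar y_j)\le t_j+1$, so (7) and (8) give $s\,\delta(\hat x)\le2g$. If $s=1/\Lambda$, we are done. Otherwise (9) gives $\delta(\hat x)\le2\sqrt g\,|\omega|_p\le2\sqrt{3\Lambda g\,\delta(\hat x)}$, and hence $\delta(\hat x)\le12\Lambda g$. ∎

We now drop assumption (2) and prove the main result.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $L:=\ln(emn/\varepsilon)$. On every instance of $(P)$, a point $x\in\Delta_n$ with $\delta(x)\le\varepsilon$ is found*

1. *by a deterministic method, with at most $CL^4(m/\varepsilon)^{1/4}$ queries;*
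2. *by a randomized method, with probability at least $1-\varepsilon$ and at most $CL^4(n/\varepsilon)^{1/4}$ queries.*

*Proof.* Let $d=m$ in the first case and $d=n$ in the second. Set $\alpha:=\varepsilon/(200L)$, so that $\Lambda\le6L$.

*Reduction to (2).* One query gives $A\mathbf 1$. Scaling the rows does not change $\delta$, so we may assume $A\mathbf 1=\mathbf 1$. The instance

$$A':=(1-\alpha)A+\frac\alpha n\mathbf 1\mathbf 1^\top,\qquad p':=(1-\alpha)p+\frac\alpha m\mathbf 1$$

satisfies (2), and each query to $A'$ costs one query to $A$. Let $f'$ and $\delta'$ be its objective and optimality gap.

For $x\in\Delta_n$, put $x_\alpha:=(1-\alpha)x+\alpha\mathbf 1/n$. Then $A'x=Ax_\alpha\in[\alpha/n,1]^m$, so $|f'(x)-f(x_\alpha)|\le\alpha\Lambda$. Moreover, $f(x_\alpha)\ge f(x)+\ln(1-\alpha)\ge f(x)-2\alpha$. Hence $\max f'\ge f^*-2\alpha-\alpha\Lambda$, and

$$\delta(x_\alpha)\le\delta'(x)+4\alpha\Lambda.$$

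Since $28\alpha\Lambda\le\varepsilon$, it suffices to reach a gap of $24\alpha\Lambda$ under (2).

*The method.* Let $N:=\lceil C_2(\Lambda^7d/\alpha)^{1/4}\rceil$. In the randomized case, compute $\tilde A$ once and condition on (6). (If (6) fails and a step below is undefined, the method stops.) Start from $\bar y:=\mathbf 1$ and $g:=\Lambda$. While $g\ge\alpha$, perform the following stage.

1. Compute $M,\gamma,\Gamma$ by Lemma 3. Let $X:=\{x\in\Delta_n:\gamma^\top x\le\Gamma\}$, and let $Y$ be as in Lemma 4.
2. Apply Lemma 2 to $\Psi$ on $X\times Y$, in the variables $x$ and $v_j:=\sqrt{p_j}\,y_j/\bar y_j$, to obtain $(\hat x,\hat y)$.
3. Replace $\bar y$ by $\hat y$, and $g$ by $(1-1/(2\Lambda))g$.

The output is the last $\hat x$.

*Analysis.* We show by induction that $G(\bar y)\le g$ at the start of each stage. Initially, $G(\mathbf 1)\le\sum_jp_j\ln y_j^*\le\Lambda$.

If $G(\bar y)\le g$, then Lemma 3 gives $x^*\in X$. In the variables of step 2, $\Psi$ equals $v^\top Bx$ plus a known convex function of $v$. The image of $Y$ lies within distance $\rho:=3e^2\sqrt g$ of the image of $\bar y\in Y$. Since $4+\ln n\le4\Lambda$, Lemma 2 gives, for all $y\in Y$,

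$$\Psi(x^*,\hat y)-\Psi(\hat x,y)\le8\rho\Gamma\Big(\frac{4\Lambda}N\Big)^{3/2}=192e^2C_1\frac{\Lambda^{5/2}\sqrt{d/\alpha}}{N^2}\,g\le\frac g{2\Lambda},$$

provided $C_2^2\ge384e^2C_1$. Lemma 4 completes the induction.

The last stage starts with $g<2\alpha$, so Lemma 4 also gives $\delta(\hat x)\le24\alpha\Lambda$. There are at most $1+2\Lambda\ln(\Lambda/\alpha)=O(\Lambda^2)$ stages, each with at most $6N+1$ queries. Including the sketch, the total is $O(\Lambda^2N)=O(L^4(d/\varepsilon)^{1/4})$. ∎

Solving for $\varepsilon$ gives the rate $\tilde O(d/T^4)$. By spending half of the queries on the MG algorithm and returning the better point, one also retains (1) up to a constant factor.

## 3 Lower Bound

The proof below hides a bidiagonal chain in directions orthogonal to the queries, as in [7]. From [9] we take the use of bounded vectors supported on blocks, together with a block-constant matrix that restores nonnegativity. We control the dependence on the dimension by placing many links of the chain in each block, with random signs.

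**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $d:=\min\{m,n\}\ge4(T+1)$. For every deterministic method with at most $T$ queries, there is an $m\times n$ instance of $(P)$ on which its output $x\in\Delta_n$ satisfies*

$$\delta(x)\ge\frac c{\ln^3d}\,\min\Big\{\frac1{T^2},\frac d{T^4}\Big\}.$$

*Proof.* Set

$$N:=T+1,\quad b:=4N,\quad\ell:=\min\{N,\lfloor d/b\rfloor\},\quad q:=\lceil N/\ell\rceil,\quad d':=\ell b\le d,$$

$$\lambda:=\sqrt{6\ln d},\qquad\sigma:=\frac1{8\lambda\sqrt q},\qquad\tau:=\frac1\lambda\sqrt{\frac b{2q}}.$$

It suffices to treat $d'\times d'$ instances. Indeed, repeating a column, or repeating a row and splitting its weight, gives an equivalent problem whose queries can be simulated one for one.

We allow the method a pair of products $(Ax_s,A^\top y_s)$ in each round $s\le T$, and call its output $x_N$. We extend its rules arbitrarily to answers that no valid instance produces.

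*The instance.* Split $[d']$ into $\ell$ blocks of size $b$, with indicator vectors $\mathbf 1_1,\dots,\mathbf 1_\ell$ and $\mathbf 1_{\ell+1}:=\mathbf 1_1$. The matrix

$$A_0:=\frac1{2b}\sum_{k=1}^\ell(\mathbf 1_k+\mathbf 1_{k+1})\mathbf 1_k^\top$$

is doubly stochastic. For $s\in[N]$, we choose unit vectors $u_s,v_s$ supported on block $\lceil s/q\rceil$, with entries at most $\sqrt{2/b}$ in absolute value, such that

$$u_s\perp\mathbf 1,u_1,\dots,u_{s-1},x_1,\dots,x_s,\qquad v_s\perp\mathbf 1,v_1,\dots,v_{s-1},y_1,\dots,y_{s-1}.$$

Such vectors exist. Each list imposes at most $2N$ conditions and so leaves a subspace of $\mathbb R^b$ of dimension at least $b/2$. A vertex of its intersection with $[-1,1]^b$ has at least $b/2$ entries equal to $\pm1$. We normalize such a vertex and multiply it by a fresh uniform random sign. We also set $v_{N+1}:=0$.

The choices are made in the following order. Choose $v_1$ and announce the positive probability vector $p:=(\mathbf 1+\sigma\tau v_1)/d'$. For $s=1,\dots,N$, after seeing the method's move, choose $v_{s+1}$ and then $u_s$. If $s\le T$, answer with

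$$A_s:=A_0+\sigma\sum_{r\le s}(v_r-v_{r+1})u_r^\top.$$

For $r>s$ we have $u_r\perp x_s$ and $v_r,v_{r+1}\perp y_s$. Hence all answers agree with $A:=A_N$.

*Validity.* Let $\bar u:=\sum_su_s$, $\bar v:=\sum_sv_s$ and $Z:=\sum_s(v_s-v_{s+1})u_s^\top$. Each entry of these is a martingale sum with at most $q$ nonzero increments, at fixed positions. The increments are bounded by $\sqrt{2/b}$, $\sqrt{2/b}$ and $4/b$, respectively. By the Azuma–Hoeffding inequality and a union bound over at most $2d^2$ entries,

$$\tau\|\bar u\|_\infty\le1,\qquad\tau\|\bar v\|_\infty\le1,\qquad\sigma\max_{j,i}|Z_{ji}|\le\frac1{2b}$$

with probability at least $1-4d^2e^{-\lambda^2/2}=1-4/d>0$. Fix such an outcome.

Wherever $Z_{ji}\ne0$, we have $(A_0)_{ji}\ge1/(2b)$. Thus $A=A_0+\sigma Z$ is nonnegative and doubly stochastic. The point $x^*:=(\mathbf 1+\tau\bar u)/d'$ lies in the simplex. It satisfies $Ax^*=p$, because $A_0\bar u=0$ and $Z\bar u=v_1$. Consequently, $\delta(x)$ is the Kullback–Leibler divergence $\sum_jp_j\ln(p_j/(Ax)_j)$.

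*The gap.* Orthonormality gives $\bar v^\top A=\sigma u_N^\top$, so $\bar v^\top Ax_N=0$, whereas $\bar v^\top p=\sigma\tau/d'$. Therefore

$$\|p-Ax_N\|_1\ge\frac{\sigma\tau^2}{d'}=\frac1{16\lambda^3q^{3/2}\ell}.$$

Pinsker's inequality and $q\le2N/\ell$ give

$$\delta(x_N)\ge\frac1{512\lambda^6q^3\ell^2}\ge\frac{\ell}{4096\lambda^6N^3}.$$

The result follows from $\ell\ge\min\{N,d/(8N)\}$ and $N\le2T$. ∎

## A Proof of Lemma 2

We use the mirror-prox scheme [12] with two ideas from [8]: low-rank corrections to a model of $B$, and step sizes chosen to limit the movement. In place of their regularization around several points, we use a reference function that records the running maximum of the iterates. Its form was suggested by the Azéma–Yor martingales [13].

After multiplying $x_i$ by $\gamma_i/\Gamma$, $y$ by $1/\rho$ and $H$ by $1/(\rho\Gamma)$, we may assume $\gamma=\mathbf 1$ and $\Gamma=\rho=1$. Put

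$$K:=4+\ln n,\qquad r:=2\sqrt{K/N},\qquad\eta:=1/(2r).$$

*The reference function.* For $w>0$ and $x\ge0$, let $\mu:=\max\{x,w\}$ and

$$h_w(x):=\sum_i\Big(x_i\ln\mu_i+\frac{x_i^2}{2\mu_i}-\frac{\mu_i}2\Big).$$

Then $\nabla_ih_w(x)=\ln\mu_i+x_i/\mu_i$ and $\nabla^2h_w(x)=\operatorname{diag}(1/\mu_i)$. Its Bregman divergence therefore satisfies

$$D_{h_w}(x',x)\ge\sum_i\frac{(x_i'-x_i)^2}{2\max\{w_i,x_i,x_i'\}}.\tag{10}$$

*The method.* Write $z=(x,y)$. Start from $z^0=(x^0,y^0)$, with any $x^0\in X$, and from $M_0:=M$. Define

$$w^t:=\max\{\mathbf 1/n,x^0,\dots,x^t\},\qquad D_t:=D_{h_{w^t}},\qquad V_t(z',z):=D_t(x',x)+\tfrac12\|y'-y\|^2,$$

$$E_t:=B-M_t,\qquad H_t(x,y):=H(x,y)-(y-y^t)^\top E_t(x-x^t).$$

For $t=0,\dots,N-1$, perform three steps, which use five queries in total.

1. Query $Bx^t$ and $B^\top y^t$, which determine $H_t$. For $s\in[0,\eta]$, let $z(s)$ be the saddle point on $X\times Y$ of
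$$sH_t(x,y)-D_t(x,x^t)+\tfrac12\|y-y^t\|^2.$$
This function is strictly concave in $x$ and strictly convex in $y$. So $z(s)$ is unique, and by compactness it is continuous in $s$, with $z(0)=z^t$. We can thus choose $\eta_t\in(0,\eta]$ such that $\tilde z^t:=z(\eta_t)$ satisfies $\nu_t:=V_t(\tilde z^t,z^t)\le r^2$, with equality if $\eta_t<\eta$.

2. Query $B\tilde x^t$ and $B^\top\tilde y^t$, which determine the convex function $Q_t(z):=H(\tilde x^t,y)-H(x,\tilde y^t)$. Let $z^{t+1}$ minimize $\eta_tQ_t(z)+V_t(z,z^t)$ over $X\times Y$.

3. Let $\xi:=\tilde x^t-x^t$ and $\zeta:=\tilde y^t-y^t$. The vectors $E_t\xi$ and $B^\top\zeta$ are already known. Let $P_t$ be the orthogonal projector onto $\operatorname{span}\{\zeta,E_t\xi\}$. Query $B^\top(E_t\xi)$, which determines $P_tE_t$, and set $M_{t+1}:=M_t+P_tE_t$.

Let $\pi_{ti}:=\|P_t(E_t)_{:i}\|^2$. Since $E_{t+1}=(I-P_t)E_t$, Pythagoras' theorem gives

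$$\sum_t\pi_{ti}\le\|(E_0)_{:i}\|^2\le1.\tag{11}$$

*One iteration.* Let $\tilde Q_t(z):=H_t(\tilde x^t,y)-H_t(x,\tilde y^t)$. Then $\tilde z^t$ minimizes $\eta_t\tilde Q_t(z)+V_t(z,z^t)$, and $\tilde Q_t(\tilde z^t)=0$. The three-point inequalities for the two minimizations give, for all $z\in X\times Y$,

$$\eta_tQ_t(z^{t+1})+V_t(z^{t+1},z^t)+V_t(z,z^{t+1})\le\eta_tQ_t(z)+V_t(z,z^t),$$

$$\nu_t+V_t(z^{t+1},\tilde z^t)\le\eta_t\tilde Q_t(z^{t+1})+V_t(z^{t+1},z^t).$$

Adding them yields

$$-\eta_tQ_t(z)+\nu_t\le V_t(z,z^t)-V_t(z,z^{t+1})+R_t,\tag{12}$$

where

$$R_t:=\eta_t\big[\zeta^\top E_t(x^{t+1}-\tilde x^t)-(y^{t+1}-\tilde y^t)^\top E_t\xi\big]-V_t(z^{t+1},\tilde z^t).$$

Let $\bar w:=\max\{w^{t+1},\tilde x^t\}$ and $\theta:=\sum_i\bar w_i\pi_{ti}$. By (10) and Young's inequality,

$$R_t\le\frac{\eta^2}2\Big(\sum_i\bar w_i(E_t^\top\zeta)_i^2+\|E_t\xi\|^2\Big).$$

Since $P_t\zeta=\zeta$, we have $(E_t^\top\zeta)_i^2\le\pi_{ti}\|\zeta\|^2$. Since $P_tE_t\xi=E_t\xi$, the Cauchy–Schwarz inequality and (10) give

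$$\|E_t\xi\|^2\le\Big(\sum_i|\xi_i|\sqrt{\pi_{ti}}\Big)^2\le\theta\sum_i\frac{\xi_i^2}{\bar w_i}\le2\theta D_t(\tilde x^t,x^t).$$

Hence $R_t\le\eta^2\theta\nu_t$.

To bound $\theta$, note that $\bar w\le2w^N+(\tilde x^t-2w^t)_+$. If $\tilde x_i^t\ge2w_i^t$, then

$$\frac{\xi_i^2}{\tilde x_i^t}\ge\frac{(\tilde x_i^t-w_i^t)^2}{\tilde x_i^t}\ge\tilde x_i^t-2w_i^t.$$

So (10) gives $\sum_i(\tilde x_i^t-2w_i^t)_+\le2\nu_t\le2r^2$. As $\pi_{ti}\le1$, we obtain $\theta\le2\sum_iw_i^N\pi_{ti}+2r^2$. Using $\nu_t\le r^2$, $\eta^2r^2=1/4$ and (11), we conclude that

$$\sum_tR_t\le\frac12\mathbf 1^\top w^N+\frac12\sum_t\nu_t.\tag{13}$$

*Telescoping.* The functions $h_{w^t}$ and $h_{w^{t+1}}$ have the same value and gradient at $x^{t+1}$. For fixed $x\in X$, it follows that $D_t(x,x^t)-D_t(x,x^{t+1})=\Phi_t-\Phi_{t+1}$, where

$$\Phi_t:=D_t(x,x^t)-h_{w^t}(x)=\sum_i\Big[\frac{(x_i^t)^2}{2w_i^t}+\frac{w_i^t}2-x_i\Big(\ln w_i^t+\frac{x_i^t}{w_i^t}\Big)\Big].$$

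We have $0\le x^t\le w^t$, $1/n\le w_i^t\le1$, $\mathbf 1^\top w^0\le2$ and $\mathbf 1^\top x\le1$. Hence

$$\Phi_0\le2+\ln n,\qquad\Phi_N\ge\tfrac12\mathbf 1^\top w^N-1.$$

Now sum (12), using (13) and $\|y-y^0\|\le1$. The terms in $w^N$ cancel, leaving

$$\sum_t\eta_t\big[H(x,\tilde y^t)-H(\tilde x^t,y)\big]+\frac12\sum_t\nu_t\le K\qquad\text{for all }(x,y)\in X\times Y.\tag{14}$$

If $(x,y)$ is a saddle point of $H$, every bracket is nonnegative, so $\sum_t\nu_t\le2K$. At most $2K/r^2=N/2$ iterations therefore have $\eta_t<\eta$, and $\sum_t\eta_t\ge\eta N/2$.

Finally, let $(\hat x,\hat y)$ be the average of the points $\tilde z^t$ with weights $\eta_t$. By (14) and convexity,

$$H(x,\hat y)-H(\hat x,y)\le\frac{2K}{\eta N}=8\Big(\frac KN\Big)^{3/2}.\qquad∎$$
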